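\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\E{{\rm E}}
\newcommand{\ud}{\mathrm{ud}}
\newcommand{\Bin}{\mathrm{Bin}}
\begin{document}
\title{Stopping Times Can Increase the Zero-Error Computation Rate of Arithmetic Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two relays observe independent integer sources $X_1$ and $X_2$, both observe a third independent source $X_3$, and a terminal must compute the sum with zero error. Tripathy and Ramamoorthy let the terminal read the two streams until a stopping time. Later work has each relay end its own message. We show that these models have different capacities. If $X_1,X_2$ are fair bits and $X_3$ is uniform on $\{0,2\}$, the stopping-time capacity is exactly $8/11$, while uniquely decodable codes cannot exceed $0.7217$. For an unweighted sum of fair bits, $n$ private to each relay and $cn$ shared, we determine the optimal uniquely decodable cost up to $o(1)$ bits as $n\to\infty$. Stopping-time codes are strictly cheaper for every fixed $c>2$ and large $n$. If also $c\to\infty$, they save $1/4$ bit per edge and meet the conditional-entropy converse, both up to $o(1)$. Finally, for three uniform $q$-ary sources, stopping-time codes beat the standard splitting scheme for every $q\geq3$.
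\end{abstract}

\section{Introduction}
In network function computation, a terminal evaluates a function of messages generated at other nodes of a directed acyclic network. On trees, cut-set arguments give the optimal rates \cite{AFKZ,KK}. The basic test case beyond trees is the arithmetic sum over the \emph{diamond network}. There a source $s_3$ reaches the terminal through two relays $s_1,s_2$, each of which has a message of its own. For three bits the fixed-length capacity is $\log_64$ \cite{AFKZ}. It is attained by the \emph{splitting scheme}: on half of the block $s_1$ sends $X_1+X_3$ and $s_2$ sends $X_2$, and on the other half they exchange roles.

Tripathy and Ramamoorthy \cite{TR16} took the three bits to be fair and allowed variable lengths. Their terminal reads the two streams in parallel and stops at a time that depends on both. They achieved rate $4/5$ by compressing the splitting scheme. They derived an upper bound of $8/9$ from the entropy of the descriptions conditioned on the sum, and asked whether that method is useful more generally. In later work the length of each message is fixed by its sender. The conditional-entropy bound was sharpened and extended to arbitrary functions in \cite{TR18}. Guang, Yang and Zhang \cite{GYZ} gave converse bounds for uniquely decodable (UD) codes on arbitrary networks, and strengthened them by changing the source distribution.

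We know of no earlier comparison of the two models. One might expect them to agree, since a stopping time carries very little information. However, although each relay can see that its own input is atypical, neither can see that the two private inputs are atypically \emph{correlated}. A UD code must therefore pay for the worst correlation. We construct codes in which the terminal can rule out this event with certainty at negligible cost.

\subsection{Main contribution}
\begin{itemize}
\item For three fair bits, with weight two on the shared bit, the capacity in the sense of \cite{TR16} is exactly $8/11$. UD codes cannot approach it (Theorem \ref{thm:three}).
\item For an unweighted sum of fair bits, $n$ at each relay and $cn$ shared, we find the optimal UD cost per edge up to $o(1)$ as $n\to\infty$, for every $c$. We find the stopping-time cost within $0.081+o(1)$ bit for every $c$, and within $o(1)$ if also $c\to\infty$. The two costs differ by a positive constant for fixed $c>2$ and large $n$ (Theorem \ref{thm:many} and Corollary \ref{cor}).
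\item If the fair bits of \cite{TR16} are replaced by uniform $q$-ary symbols, splitting is suboptimal for every $q\geq3$ (Theorem \ref{thm:q}).
\end{itemize}
Thus the conditional-entropy method is exactly tight in the first case, and asymptotically tight in the second as $n,c\to\infty$. In both cases the stopping time is needed to attain it. We give no new bound for the unweighted sum of three single bits.

Section \ref{sec:setup} defines the models and states the theorems. Section \ref{sec:upper} proves the converse bounds, using an entropy estimate from Section \ref{sec:entropy}. Section \ref{sec:lower} constructs the codes, and Section \ref{sec:concl} lists what remains open.

\section{Problem formulation}\label{sec:setup}
The sources $X_1,X_2,X_3$ are independent and take finitely many integer values, and $X_1,X_2$ have the same distribution. The vector $\bm X_j$ consists of $k$ i.i.d.\ copies of $X_j$. The terminal wants $\bm\Sigma=\bm X_1+\bm X_2+\bm X_3$. As in \cite{TR16}, relay $s_j$ knows $(\bm X_j,\bm X_3)$ and maps it to a string $\bm Z_j$ over a finite alphabet $\mathcal Z$. Logarithms are to base $2$, $h$ is the binary entropy function, and $\Bin(i)$ is the distribution of a sum of $i$ fair bits.

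\begin{definition}[\cite{TR16}]
In a \emph{stopping-time code} the strings are padded with a fixed symbol, and the terminal reads the pairs $(\bm Z_1(i),\bm Z_2(i))$ for $i\leq N$. The event $\{N=\ell\}$ must be determined by the first $\ell$ pairs. The pairs that are read must determine $\bm\Sigma$ for every input. The capacity $\mathcal C$ is the supremum of $k/(\E N\log|\mathcal Z|)$ over all $k$ and all such codes.
\end{definition}

\begin{definition}[cf.\ \cite{GYZ}]
In a \emph{UD code} the range of each $\bm Z_j$ is uniquely decodable, and $(\bm Z_1,\bm Z_2)$ determines $\bm\Sigma$ for every input. If $N_j$ is the length of $\bm Z_j$, then $\mathcal C_\ud$ is the supremum of $k/(\max_j\E N_j\log|\mathcal Z|)$.
\end{definition}

We call $R=1/\mathcal C$ and $R_\ud=1/\mathcal C_\ud$ the \emph{costs}, in bits per edge per sum. The compressed splitting scheme has cost
\[
R_{\rm split}=\tfrac12\bigl(H(X_1+X_3)+H(X_2)\bigr).
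\]

\begin{theorem}\label{thm:three}
Let $X_1,X_2$ be uniform on $\{0,1\}$ and $X_3$ uniform on $\{0,2\}$. Then
\[
\mathcal C=\frac8{11}=0.7272\ldots,\quad
\mathcal C_\ud\leq\frac2{\log(4+2\sqrt2)}<0.7217.
\]
\end{theorem}

Splitting achieves only $2/3$ for these sources. For the next theorem let $G(x)=\frac12\log(\pi ex/2)$, the entropy of a Gaussian of variance $x/4$. Put $\lambda(c)=\sqrt{1+c/2}$ and
\begin{align*}
\mu(c)&=\begin{cases}1+c/4,&c\leq2,\\ 1/2+\sqrt{c/2},&c\geq2,\end{cases}\\
\nu(c)&=\begin{cases}1+c/4,&c\leq4,\\ \sqrt c,&c\geq4.\end{cases}
\end{align*}

\begin{theorem}\label{thm:many}
Let $X_1,X_2\sim\Bin(n)$, $X_3\sim\Bin(m)$ and $c=m/n$. As $n\to\infty$, uniformly in $m\geq1$,
\begin{gather*}
R_\ud=G(n\nu(c))+o(1),\\
G(n\lambda(c))-o(1)\leq R\leq G(n\mu(c))+o(1).
\end{gather*}
\end{theorem}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:many}, let $n\to\infty$.
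\begin{enumerate}
\item If $c>2$ is fixed, then $\liminf(R_\ud-R)>0$.
\item If $c\to\infty$, then $R=G(\sqrt{nm/2})+o(1)$ and $R_\ud-R\to1/4$.
\item The bounds on $R$ always differ by at most $\frac14\log\frac54+o(1)$, where $\frac14\log\frac54<0.081$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
The difference $\nu-\mu$ equals $\frac12(\sqrt{c/2}-1)^2$ for $2<c\leq4$, and is at least $2-\sqrt2-\frac12>0$ for $c\geq4$. As $c\to\infty$, both $\lambda$ and $\mu$ are asymptotic to $\sqrt{c/2}=\nu/\sqrt2$. Finally, $\mu^2/\lambda^2\leq9/8$ for $c\leq2$, and $\mu^2/\lambda^2\leq5/4$ for $c\geq2$ by the Cauchy--Schwarz inequality.
\end{IEEEproof}

Table \ref{tab} compares these costs with $R_{\rm split}=G(n\sqrt{1+c})+o(1)$.

\begin{table}[t]
\caption{Cost minus $G(n)$ in Theorem \ref{thm:many}, as $n\to\infty$}\label{tab}
\centering
\begin{tabular}{lcccc}
\hline
$c$&1&4&16&256\\
\hline
Splitting&0.250&0.580&1.022&2.001\\
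Optimal UD code&0.161&0.500&1.000&2.000\\
Our stopping-time code&0.161&0.468&0.867&1.781\\
Stopping-time converse&0.146&0.396&0.792&1.753\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:q}
Let all three sources be uniform on $\{0,\dots,q-1\}$ with $q\geq3$, and put $p=1-\frac{(q-1)(q-2)}{2q^2}$. Then
\[
R\leq R_{\rm split}-\frac1{2q}\left[h\Bigl(\frac1q\Bigr)-p\,h\Bigl(\frac1{pq}\Bigr)\right]<R_{\rm split}.
\]
\end{theorem}

The definitions do not charge for the edges leaving $s_3$. Appendix \ref{app:edges} shows that charging for their expected load changes neither Theorems \ref{thm:three} and \ref{thm:q} nor, for fixed $c$, Theorem \ref{thm:many}.

\section{Upper bound on computing capacity}\label{sec:upper}
A \emph{coupling} is a pair $(\tilde X_1,\tilde X_2)$, independent of $X_3$, in which $\tilde X_j$ has the distribution of $X_j$. Define
\[
L(\tilde X_1,\tilde X_2)=H(\tilde X_1+\tilde X_2+X_3)+H(\tilde X_1|\tilde X_1+\tilde X_2).
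\]
Part (a) of the next lemma is the conditional-entropy bound in the form used in \cite{TR18}. The change of distribution in part (b) follows \cite{GYZ}, and is analogous to Sato's choice of a worst noise correlation \cite{Sato}. We include a proof because we need both parts at every block length.

\begin{lemma}\label{lem:conv}
(a) $2R\geq L(X_1,X_2)$. (b) $2R_\ud\geq L(\tilde X_1,\tilde X_2)$ for every coupling.
\end{lemma}
\begin{IEEEproof}
Let $\bm Z$ be everything the terminal reads. Suppose that $(\bm x_1,\bm x_2,\bm x_3)$ and $(\bm x_1',\bm x_2',\bm x_3)$ give the same $\bm Z$. Then $(\bm x_1',\bm x_2,\bm x_3)$ gives it too. For a stopping-time code this holds because the same initial pairs force the same stopping time. Zero error now implies $\bm x_1=\bm x_1'$. Hence $(\bm Z,\bm X_3)$ determines $\bm X_1$, and
\begin{align}
H(\bm Z)&=H(\bm\Sigma)+H(\bm Z|\bm\Sigma)\nonumber\\
&\geq H(\bm\Sigma)+H(\bm X_1|\bm\Sigma,\bm X_3)=kL(X_1,X_2).\label{eq:conv}
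\end{align}
The stopped sequences form a prefix-free set over $\mathcal Z^2$. So $H(\bm Z)\leq2\E N\log|\mathcal Z|$, which proves (a).

For (b), run a UD code on i.i.d.\ copies of $(\tilde X_1,\tilde X_2,X_3)$. It is still correct on every input, so \eqref{eq:conv} holds with $L(\tilde X_1,\tilde X_2)$. Each $\bm Z_j$ keeps its distribution, so
\[
H(\bm Z)\leq H(\bm Z_1)+H(\bm Z_2)\leq(\E N_1+\E N_2)\log|\mathcal Z|
\]
with the original expected lengths.
\end{IEEEproof}

The last step is unavailable for stopping-time codes, because a coupling can change $\E N$.

\begin{IEEEproof}[Converse for Theorem \ref{thm:three}]
Let $d=\Pr(\tilde X_1\neq\tilde X_2)$. The sum takes the values $0,\dots,4$ with probabilities
\[
\tfrac{1-d}4,\ \tfrac d2,\ \tfrac{1-d}2,\ \tfrac d2,\ \tfrac{1-d}4,
\]
and $H(\tilde X_1|\tilde X_1+\tilde X_2)=d$. Thus $L=\frac32+\frac d2+h(d)$. Independent sources have $d=\frac12$ and $L=\frac{11}4$. The choice $d=2-\sqrt2$ gives $L=\log(4+2\sqrt2)$.
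\end{IEEEproof}

\begin{IEEEproof}[Converse for Theorem \ref{thm:many}]
The entropy $b(i)$ of $\Bin(i)$ satisfies $b(i)=G(i)+o(1)$ as $i\to\infty$ \cite{JS}. Therefore
\begin{align*}
L(X_1,X_2)&=b(2n+m)+2b(n)-b(2n)\\
&=2G(n\lambda(c))+o(1),
\end{align*}
which bounds $R$. For $R_\ud$ use the coupling in Lemma \ref{lem:coupling} below. With $x=j/n$ it gives
\begin{align*}
2R_\ud&\geq G(2(n-j)+m)+G\bigl(\tfrac{n+j}2\bigr)-o(1)\\
&=2G\Bigl(n\sqrt{(1-x+c/2)(1+x)}\Bigr)-o(1).
\end{align*}
At $x^*=\min\{c/4,1\}$ the square root equals $\nu(c)$, and both factors under it are at least $1$. For large $n$, some $j$ allowed by the lemma has $|x-x^*|\leq2/\sqrt n$. The resulting loss is $o(1)$ uniformly in $m$.
\end{IEEEproof}

\section{Lower bound on conditional entropy}\label{sec:entropy}
The coupling makes $j$ of the bits at $s_2$ the complements of $j$ bits at $s_1$.

\begin{lemma}\label{lem:coupling}
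Let $X_1,X_2\sim\Bin(n)$. For each integer $j\in[\sqrt n,n-\sqrt n]$ there is a coupling such that $\tilde X_1+\tilde X_2-j\sim\Bin(2(n-j))$ and
\[
H(\tilde X_1|\tilde X_1+\tilde X_2)\geq G\bigl(\tfrac{n+j}2\bigr)-o(1)
\]
as $n\to\infty$, uniformly in $j$.
\end{lemma}
\begin{IEEEproof}
Take independent $Y_0\sim\Bin(j)$ and $Y_1,Y_2\sim\Bin(n-j)$, and set
\[
\tilde X_1=Y_0+Y_1,\qquad\tilde X_2=j-Y_0+Y_2.
\]
The sum has the stated distribution. The pair determines $Y_0+(Y_1-Y_2)/2$, whose two terms are independent with variances $j/4$ and $(n-j)/8$. The best affine estimate of $Y_0$ from this quantity has mean squared error $\eta/4$, where
\[
\eta=\frac{j(n-j)}{n+j}\geq\frac{\sqrt n}4.
\]
Add to $Y_0$ an independent variable uniform on $[-\frac12,\frac12]$. This turns its conditional entropy into a conditional differential entropy and adds $1/12$ to the error. The Gaussian maximum-entropy bound then gives $H(Y_0|\tilde X_1,\tilde X_2)\leq G(\eta+\frac13)$. Hence
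\begin{align*}
H(\tilde X_1,\tilde X_2)&=b(j)+2b(n-j)-H(Y_0|\tilde X_1,\tilde X_2)\\
&\geq G(n-j)+G(n+j)-o(1).
\end{align*}
Subtracting $b(2(n-j))$ finishes the proof.
\end{IEEEproof}

\section{Lower bound on computing capacity}\label{sec:lower}
In this section the sources are fixed and $k\to\infty$. ``With high probability'' means with probability tending to $1$.

Call a pair of messages \emph{decisive} if all inputs that produce it have the same sum. Stopping only on decisive pairs is decoding with erasures and no undetected errors, as in \cite{Forney,CN}.

\begin{lemma}\label{lem:stop}
Suppose the relays have fixed-length messages of total length at most $k\beta+o(k)$ bits that are decisive with high probability. Then $R\leq\beta/2$.
\end{lemma}
\begin{IEEEproof}
Encode two blocks, exchanging the roles of the relays in the second. Each relay sends its two messages, in $k\beta+o(k)$ bits, followed by its uncoded input, in $O(k)$ bits. The terminal stops after the first part if both pairs are decisive, and otherwise reads everything. It never errs, and $\E N\log|\mathcal Z|\leq k\beta+o(k)$ for $2k$ sums.
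\end{IEEEproof}

We also use random binning \cite{SW} in the following form.

\begin{lemma}\label{lem:hash}
Let $\bm V$ be known to one relay. Suppose the messages determine a list that contains $\bm V$ \emph{for every input} and has size at most $2^{k\alpha}$ with high probability. For any $\epsilon>0$, that relay can append $\lceil k(\alpha+\epsilon)\rceil$ bits so that, with high probability, all inputs producing the observed messages have the same $\bm V$.
\end{lemma}
\begin{IEEEproof}
Append a uniformly random hash of $\bm V$. Another member of the list has the same hash with probability at most $2^{-k\epsilon}+o(1)$. Fix a hash function that does at least as well as this average.
\end{IEEEproof}

Below, a relay whose vector falls outside a prescribed set sends a special value $\bot$. Any list is then taken to contain all possibilities.

\subsection{Three bits with a weight}
\begin{IEEEproof}[Achievability for Theorem \ref{thm:three}]
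Put $A=X_1+X_3/2$ and $B=X_2+X_3/2$, so that the sum is $A+B$. Relay $s_1$ sends the index of $\bm A$ in its typical set, in $k(\frac32+\epsilon)+O(1)$ bits. Relay $s_2$ sends $\bm B\bmod2$, in $k$ bits.

If $B$ is odd, then $B=1$. If $A$ and $B$ are both even, then both equal $X_3$. So $B$ is in doubt only where $A=1$ and $B$ is even. This event has probability $1/4$ and leaves two choices. The resulting list always contains $\bm B$, and with high probability it has size at most $2^{k(1/4+\epsilon)}$. Lemmas \ref{lem:hash} and \ref{lem:stop}, with $\epsilon\to0$, give $2R\leq\frac32+1+\frac14=\frac{11}4$.
\end{IEEEproof}

\begin{remark}
For functions other than sums the gain can be larger. Let $X_1,X_2$ be fair bits, and let $X_3$ be uniform on $\{0,1\}^\ell$ and given to both relays. The terminal wants $X_1$ and $X_2$, and also $X_3$ unless $X_1=X_2=1$. Both relays send their private bits. Relay $s_1$ sends $X_3$ where $X_1=0$, and $s_2$ hashes the values of $X_3$ where $X_2=0$. The same lemmas give $2R\leq2+3\ell/4$. Under the coupling $\tilde X_2=1-\tilde X_1$ the function reveals $X_3$, so $2R_\ud\geq\ell$. Hence $\mathcal C/\mathcal C_\ud\geq4/3-o(1)$ as $\ell\to\infty$.
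\end{remark}

\subsection{Sums of many bits}\label{sec:many}
Both codes for Theorem \ref{thm:many} quantize $\bm X_3$ to an index $W$ and give half of the residual to each relay. The UD code transmits $W$ explicitly. In the stopping-time code one relay adds a codeword for $W$ to its vector, and the other subtracts it. The codeword cancels in the sum, and $W$ is decoded from the difference. Superimposing a coded index on an uncoded residual is familiar from hybrid digital--analog coding \cite{MP}. The additional task here is to decode $W$ with certainty.

We use three standard facts about $\mathbb R^k$. The first is a consequence of Rogers' covering theorem \cite{Rogers}. The others are proved in Appendix \ref{app:geom}.
\begin{itemize}
\item[(F1)] For fixed $\kappa\geq1$, a ball of radius $\kappa\rho$ can be covered by at most $\kappa^k2^{o(k)}$ balls of radius $\rho$.
\item[(F2)] A ball of radius $\rho\sqrt k$ contains at most $(2\pi e)^{k/2}(\rho+\frac12)^k$ integer points.
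\item[(F3)] If $k\geq2$, $\bm U$ is uniform on the unit sphere, $\|\bm z\|=1$ and $0\leq\theta<1$, then $\Pr(\langle\bm z,\bm U\rangle\geq\theta)\leq(1-\theta^2)^{(k-1)/2}$.
\end{itemize}

\subsubsection*{The shares}
Let $\sigma=\sqrt n/2$, so that the sources have variances $\sigma^2,\sigma^2,c\sigma^2$. Fix $v\in(0,c]$, $\tau\geq0$ and $\epsilon>0$. By (F1), the ball of radius $(1+\epsilon)\sigma\sqrt{ck}$ about $\E\bm X_3$ can be covered by
\begin{equation}
M\leq(c/v)^{k/2}2^{o(k)}\label{eq:M}
\end{equation}
balls of radius $(1+\epsilon)\sigma\sqrt{vk}$. Call their centres $\bm y_1,\dots,\bm y_M$. Let $W$ be the index of the centre nearest to $\bm X_3$, with ties broken by a fixed rule, and let $\bm D=\bm X_3-\bm y_W$. Then $\|\bm D\|^2=O(k)$ always, and $\|\bm D\|\leq(1+\epsilon)\sigma\sqrt{vk}$ with high probability.

Draw $\bm U_1,\dots,\bm U_M$ uniformly from the unit sphere, independently of each other and of the sources. Put $\bm r_w=\tau\sqrt k\,\bm U_w$. With $[\cdot]$ denoting coordinatewise rounding to the nearest integer, define
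\[
\bm T=[\bm D/2+\bm r_W],\qquad\bm T'=\bm X_3-[\bm y_W]-\bm T.
\]
Relay $s_1$ computes $\bm A=\bm X_1+\bm T$, and $s_2$ computes $\bm B=\bm X_2+\bm T'$. These are integer vectors, and
\begin{align}
\bm\Sigma&=\bm A+\bm B+[\bm y_W],\label{eq:sum}\\
\bm A&=\bm X_1+\bm D/2+\bm r_W+\bm e_1,\label{eq:A}\\
\bm B&=\bm X_2+\bm D/2-\bm r_W+\bm e_2,\label{eq:B}
\end{align}
where $\|\bm e_1\|_\infty\leq\frac12$ and $\|\bm e_2\|_\infty\leq1$.

\begin{claim}\label{cl:ball}
With high probability $\bm A$ and $\bm B$ lie in the ball $\mathcal B$ of radius $\rho\sqrt k$ about $\E\bm X_1$, where
\[
\rho=(1+2\epsilon)\sqrt{\sigma^2(1+v/4)+\tau^2}+1.
\]
\end{claim}
\begin{IEEEproof}
The inner product of any two of $\bm X_1-\E\bm X_1$, $\bm D/2$ and $\bm r_W$ has mean zero and variance $O(k)$. It is therefore $o(k)$ in probability. With high probability their squared norms add up to at most $k(1+\epsilon)^2(\sigma^2+v\sigma^2/4+\tau^2)$. Now use \eqref{eq:A} and $\|\bm e_1\|\leq\sqrt k$. The same argument applies to $\bm B$.
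\end{IEEEproof}

\subsubsection*{The UD code}
Take $\tau=0$ and $v=\min\{c,4\}$. Each relay sends half of the bits of $W$, and a flag saying whether its vector is in $\mathcal B$. It then sends the index of that vector, either among the integer points of $\mathcal B$ or among all of its $2^{O(k)}$ possible values. Both codes are prefix-free, and \eqref{eq:sum} gives the sum on every input.

Note that $(1+v/4)\sqrt{c/v}=\nu(c)$. By \eqref{eq:M}, (F2) and Claim \ref{cl:ball}, letting $k\to\infty$ and then $\epsilon\to0$,
\begin{align*}
R_\ud&\leq\tfrac14\log\tfrac cv+\tfrac12\log(2\pi e)+\log\bigl(\sigma\sqrt{1+v/4}+\tfrac32\bigr)\\
&\leq G(n\nu(c))+\log(1+3/\sqrt n).
\end{align*}

\subsubsection*{The stopping-time code}
Take
\begin{gather*}
v=\min\{c,\sqrt{2c}\},\qquad\gamma=\sqrt{c/v-1},\\
\tau=1+\gamma+\gamma\sigma/\sqrt2.
\end{gather*}
These choices satisfy
\begin{equation}
1+\frac v4+\frac{\gamma^2}2=\mu(c),\qquad\frac{2\tau-2}{\sqrt2\sigma+2}=\gamma.\label{eq:par}
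\end{equation}
A relay whose vector is outside $\mathcal B$ sends $\bot$. Otherwise it sends the index of its vector in $\mathcal B$ together with one integer, namely
\[
a_1=\lfloor\langle\bm A,\bm U_W\rangle\rfloor\ \text{ for }s_1,\qquad
a_2=\lceil\langle\bm B,\bm U_W\rangle\rceil\ \text{ for }s_2.
\]
These integers have size $O(\sqrt k)$ and take $O(\log k)$ bits. If neither message is $\bot$, the terminal forms the list
\[
\mathcal L=\{w:\langle\bm A-\bm B,\bm U_w\rangle\geq a_1-a_2\}.
\]
This list contains $W$ \emph{for every input}. Neither relay knows the score $\langle\bm A-\bm B,\bm U_W\rangle$ of the true codeword, but each knows one of its two terms. If $|\mathcal L|=1$, all inputs producing these messages have the same $\bm A,\bm B,W$, so the messages are decisive by \eqref{eq:sum}.

\begin{claim}\label{cl:list}
With high probability over the sources and the vectors $\bm U_w$, we have $\mathcal L=\{W\}$.
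\end{claim}
\begin{IEEEproof}
Let $\bm\zeta=\bm X_1-\bm X_2$. By \eqref{eq:A} and \eqref{eq:B},
\[
\bm A-\bm B=2\tau\sqrt k\,\bm U_W+\bm\zeta+\bm e,\qquad\|\bm e\|\leq\tfrac32\sqrt k.
\]
In probability, $\|\bm\zeta\|/\sqrt k\to\sqrt2\sigma$ and $\langle\bm\zeta,\bm U_W\rangle/\sqrt k\to0$. So with high probability the component of $\bm A-\bm B$ along $\bm U_W$ is at least $(2\tau-\frac74)\sqrt k$, and the orthogonal component has length at most $(\sqrt2\sigma+\frac74)\sqrt k$. By \eqref{eq:par}, the ratio $\gamma_1$ of these two bounds exceeds $\gamma$.

Fix $\gamma_2\in(\gamma,\gamma_1)$. On the event just described, $\|\bm A-\bm B\|\geq\sqrt k/4$. Also $a_1-a_2\geq\langle\bm A-\bm B,\bm U_W\rangle-2$. Hence, for large $k$,
\[
\frac{a_1-a_2}{\|\bm A-\bm B\|}\geq\frac{\gamma_1}{\sqrt{1+\gamma_1^2}}-\frac8{\sqrt k}\geq\frac{\gamma_2}{\sqrt{1+\gamma_2^2}}.
\]
Condition on the sources and on $\bm U_W$. This fixes $W,\bm A,\bm B,a_1,a_2$. The other vectors $\bm U_w$ remain uniform, because $W$ depends only on $\bm X_3$. By (F3), each $w\neq W$ is in $\mathcal L$ with probability at most $(1+\gamma_2^2)^{-(k-1)/2}$. By \eqref{eq:M} there are at most $(1+\gamma^2)^{k/2}2^{o(k)}$ such indices, so the union bound tends to zero.
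\end{IEEEproof}

For each $k$, fix vectors $\bm U_w$ for which the probability that the event in Claim \ref{cl:ball} or in Claim \ref{cl:list} fails is at most its average. The messages are then decisive with high probability.

It remains to count bits. Write $\mu=\mu(c)$. By \eqref{eq:par}, $\mu\geq1$ and $\gamma\leq\sqrt{2\mu}$. The triangle inequality gives
\[
\lim_{\epsilon\to0}\bigl(\rho+\tfrac12\bigr)\leq\sigma\sqrt\mu+(1+\gamma)+\tfrac32\leq(\sigma+4)\sqrt\mu.
\]
By (F2) and Lemma \ref{lem:stop},
\[
R\leq G(n\mu(c))+\log(1+8/\sqrt n)
\]
for all $n,m\geq1$. This completes the proof of Theorem \ref{thm:many}.\hfill\IEEEQED

\subsection{Uniform $q$-ary sources}
\begin{IEEEproof}[Proof of Theorem \ref{thm:q}]
Let $X$ be uniform on $\{0,\dots,q-1\}$, and let $Y$ be an independent variable on the same set. The residue of $X+Y$ modulo $q$ is uniform and independent of $Y$. A carry occurs exactly when $Y$ exceeds this residue. Hence
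\begin{equation}
H(X+Y)=\log q+\frac1q\sum_{i=1}^{q-1}h(\Pr(Y\geq i)).\label{eq:carry}
\end{equation}
Let $T$ be the indicator of $\{X_3=q-1\}$, and put $A=X_1+T$ and $B=X_2+X_3-T$. Replacing $Y=X_3$ by $Y=X_3-T$ removes only the last term of \eqref{eq:carry}. So
\[
H(B)=H(X_2+X_3)-h(1/q)/q.
\]
Write $A=S+qV$, where $S=A\bmod q$. Then $S$ is uniform and independent of $(X_2,X_3)$. We have $V=1$ exactly when $S=0$ and $T=1$, which has probability $1/q^2$. This event implies
\[
F=\{S=0,\ B\geq q-2\}.
\]
Since $B\leq q-3$ exactly when $X_2+X_3\leq q-3$, we have $\Pr(F)=p/q$.

Relay $s_2$ sends the index of $\bm B$ in its typical set. Relay $s_1$ sends $\bm S$ and the Hamming weight of $\bm V$. The terminal lists the binary vectors of that weight that are supported on the positions where $F$ holds. This list always contains $\bm V$. With high probability its size is at most $2^{k(\alpha+\epsilon)}$, where $\alpha=\frac pq h(\frac1{pq})$. Lemmas \ref{lem:hash} and \ref{lem:stop} give $2R\leq\log q+H(B)+\alpha$, which is the stated bound.

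The saving is positive because $1/q<p<1$ and the function $x\mapsto x\,h(\frac1{qx})$ has derivative $-\log(1-\frac1{qx})>0$ for $x>1/q$.
\end{IEEEproof}

\section{Conclusions and future work}\label{sec:concl}
The stopping time in \cite{TR16} changes the capacity, even for arithmetic sums of independent sources. Converse bounds for UD codes therefore need not hold in that model. The conditional-entropy bound does hold there. It is exact for the sources of Theorem \ref{thm:three}, and exact up to $o(1)$ in Theorem \ref{thm:many} as $n,c\to\infty$.

We have not determined $\mathcal C_\ud$ in Theorem \ref{thm:three}, or either capacity in Theorem \ref{thm:q}. For fixed $c$ in Theorem \ref{thm:many}, our bounds on $R$ remain up to $0.081$ bit apart. In particular, we do not know whether stopping helps when $c\leq2$.

\appendices
\section{Proofs of (F2) and (F3)}\label{app:geom}
For (F2), the unit cubes centred at the integer points have disjoint interiors and lie in a ball of radius $(\rho+\frac12)\sqrt k$. A ball of radius $r$ has volume $\pi^{k/2}r^k/\Gamma(\frac k2+1)\leq(2\pi e/k)^{k/2}r^k$.

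For (F3), the density of $\langle\bm z,\bm U\rangle$ is proportional to $(1-x^2)^{(k-3)/2}$. Substitute $1-x^2=(1-\theta^2)(1-y^2)$. Since $y\leq x$, we have $dx\leq(1-\theta^2)\,dy$, and so
\[
\int_\theta^1(1-x^2)^{\frac{k-3}2}dx\leq(1-\theta^2)^{\frac{k-1}2}\int_0^1(1-y^2)^{\frac{k-3}2}dy.
\]

\section{The edges leaving $s_3$}\label{app:edges}
Suppose the cost must also bound the expected number of bits per sum on $(s_3,s_1)$ and $(s_3,s_2)$. The converse bounds are unaffected, since $\bm Z_j$ is still a function of $(\bm X_j,\bm X_3)$. In Theorems \ref{thm:three} and \ref{thm:q}, $s_3$ can simply forward $\bm X_3$, because Lemma \ref{lem:conv} gives $R\geq H(X_1)=H(X_3)$.

In Theorem \ref{thm:many}, fix $c$, take $k$ even and put $\Delta=\lceil n^{1/4}\rceil$. On the first half of the coordinates, define $\bm T$ by rounding $\bm D/2+\bm r_W$ to a multiple of $\Delta$. On the second half, define $\bm T'$ by rounding $\bm D/2-\bm r_W$ in the same way. In each half the other share is fixed by $\bm T+\bm T'=\bm X_3-[\bm y_W]$.

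Now $\|\bm e_j\|_\infty\leq\Delta$ and $\|\bm e_1-\bm e_2\|_\infty\leq\frac32\Delta$. The argument of Section \ref{sec:many} applies with its rounding margins multiplied by $\Delta$, and with $\tau=(1+\gamma)\Delta+\gamma\sigma/\sqrt2$ for the stopping-time code. Both error terms are then at most $\log(1+8\Delta/\sqrt n)=o(1)$.

Let $s_3$ send $(W,\bm T)$ to $s_1$ and $(W,\bm T')$ to $s_2$. Each share lies in a lattice with cells of volume $\Delta^{k/2}$. With high probability it is also within $O(\sigma\sqrt k)$ of $\pm\bm r_W$. The volume count used for (F2), with a flag for the exceptional case, bounds each expected load by
\[
G(n)-\tfrac12\log\Delta+O(1),
\]
where the constant depends only on $c$. For large $n$ this is less than the cost of either code. The relays can compute their messages from what they receive. In Lemma \ref{lem:stop} they send $(W,\bm A)$ and $(W,\bm B)$ in place of their uncoded inputs.
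\end{document}
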